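# The square-root barrier for matroid approximation of clique complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kashiwabara, Okamoto & Uno showed that the clique complex of a graph with $n$ vertices may need $n-1$ matroids to be represented as their intersection. We ask how well matroids can serve the maximum weighted clique problem when auxiliary elements and an approximation error are allowed. We consider polyhedral formulations built from arbitrary matroids or submodular functions, together with linear constraints. They may depend on the graph in any way, but not on the weights. For every $0<\varepsilon<1/2$ and all large $n$, we show that there is a graph with $n$ vertices for which no family of such formulations, with at most $2^{n^{\varepsilon/12}}$ elements in total, attains the approximation ratio $n^{1/2-\varepsilon}$. No complexity assumption is used. The bound applies to weighted intersection of two matroids, to the linear relaxation of the intersection of many matroids, and to the guarantee of the greedy algorithm. The exponent $1/2$ is best possible, since one matroid of rank one always attains the ratio $2\sqrt n$. The proof rests on a new correlation gap theorem for submodular formulations under bounded independence.

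**Keywords:** Clique complex, Correlation gap, Extended formulation, Independence system, Matroid intersection, Submodular function

## 1 Introduction

Many problems of combinatorial optimization ask for a heaviest member of an independence system, that is, of a set family closed under taking subsets. Matroids give two classical ways to attack such a problem. If the system is the intersection of two matroids, the problem can be solved exactly [8]. If it is the intersection of $k$ matroids, the greedy algorithm loses a factor of at most $k$ [15, 18]. This paper determines, up to a factor $n^{o(1)}$, how far these two theorems can take us in the worst case for the maximum weighted clique problem on $n$ vertices.

The cliques of a graph form its clique complex. Kashiwabara, Okamoto & Uno [17] characterized the graphs whose clique complex is the intersection of $k$ matroids, and proved that the worst case is $k=n-1$. Before them, Fekete, Firla & Spille [11] had treated matching complexes. These results concern exact representations on the original ground set, but the designer of an algorithm is bound by neither restriction. For example, the extremal graph of [17] is $K_1\cup K_{n-1}$. Its clique problem is solved by a matroid of rank one with two elements, one for each maximal clique.

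This leads to the following question. Given a graph, we may introduce many auxiliary elements, put arbitrary matroids on them, add linear constraints, and map the solutions to convex combinations of cliques. We may even prepare many such instances. Then the weights arrive, and we take the best solution of any instance. Which approximation ratio can be guaranteed?

Håstad's hardness theorem [14] does not answer the question. The matroids are chosen with unlimited computing power, and their independence oracles may store exponentially much information about the graph.

We show that the answer is $n^{1/2+o(1)}$ as long as the total number of elements is at least $2n$ and at most $2^{n^{o(1)}}$ (Proposition 3.2 and Theorem 3.3). The upper bound is attained by a matroid of rank one. Thus, in the worst case, matroid intersection does essentially no better than choosing the heaviest clique from a fixed list of at most $n$ cliques.

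The closest earlier work concerns ordinary linear programs. Fiorini, Massar, Pokutta, Tiwary & de Wolf [12] proved superpolynomial lower bounds for exact formulations of the clique problem. Braverman & Moitra [5] excluded the ratio $n^{1-\varepsilon}$ for one small linear program serving all graphs. When the program may depend on the graph, Bazzi, Fiorini, Pokutta & Svensson [4] excluded constant ratios and observed that $O(\sqrt n)$ is attainable. General methods for such bounds appear in [7, 19]. A recent preprint [27] derives lower bounds for linear and semidefinite formulations and their approximations from bounded independence, which we also use. We claim no novelty for the special case of linear programs.

These results do not extend directly to matroids. Rothvoß [23] showed that some matroid polytopes need linear programs of exponential size. Balcan & Harvey [3] showed that descriptions of polynomial length cannot approximate all rank functions within a factor much below $n^{1/3}$. For exact formulations, one can use the fact that matroid polytopes have small rectangle coverings [16]. That argument needs tight inequalities, so it says nothing about approximation.

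Our main tool is a correlation gap theorem (Theorem 3.4). It is known that the expected rank of a random set in a matroid drops by at most a constant factor when the elements are made independent [1, 6]. We prove a version for every submodular formulation of size $N$. The loss is polylogarithmic in $N$, provided that the original distribution is already independent on sets of logarithmic size. An important ingredient is an extension of Razborov's argument on submodular complexity measures [22].

Section 2 collects notation and probabilistic estimates. Section 3 states the main theorem, derives it from the correlation gap theorem, and gives its consequences for matroid intersection. Section 4 proves the inequalities on submodular functions that we need. Section 5 proves the correlation gap theorem, and Section 6 lists open problems.

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$. The incidence vector of a set $X$ is $1_X$, and $y(X)=\sum_{b\in X}y(b)$. The *atoms* of a family of sets are the classes of elements that no member of the family separates. Throughout, $N$ is a sufficiently large integer and $L=\lceil\log_2N\rceil$. Constants hidden by $O$ and $\Omega$ are absolute unless stated otherwise.

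### 2.1 Graphs and independence systems

For an independence system $\mathcal I$ on $V$, let $P(\mathcal I)$ be the convex hull of the incidence vectors of its members. For $c\in\mathbb R^V_{\ge0}$, let $\omega(c)=\max_{I\in\mathcal I}c(I)$. A vector $x\ge0$ belongs to $P(\mathcal I)$ if and only if $\langle c,x\rangle\le\omega(c)$ for all $c\ge0$. If $\mathcal I$ is the clique complex of a graph $G$, we write $P(G)$ for $P(\mathcal I)$.

We use two theorems of Edmonds [8]. A matroid with rank function $r$ has the polytope $\{y\ge0: y(F)\le r(F)\text{ for all }F\}$. For two matroids on a common ground set, $P(\mathcal I_1\cap\mathcal I_2)=P(\mathcal I_1)\cap P(\mathcal I_2)$.

### 2.2 Submodular functions

A set function $f$ is *submodular* if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$. By a *cost function* we mean a submodular function $g:2^B\to[0,N]$ with $|B|\le N$ and $g(\emptyset)=g(B)=0$. A vector $\eta\in\mathbb R^B$ *lies below* $g$ if $\eta(B)=0$ and $\eta(F)\le g(F)$ for all $F$.

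The Lovász extension of $g$ is
$$\hat g(v)=\int_{-\infty}^{\infty}g(\{b: v(b)>\lambda\})\,d\lambda .$$
It has the following properties. Convexity is a theorem of Lovász [21], and the rest follows by looking at level sets.

- **(G1)** The function $\hat g$ is nonnegative, convex and positively homogeneous, and it is unchanged when a constant is added to $v$. Moreover, $\hat g(1_F)=g(F)$ and $\hat g(v)\le N(\max v-\min v)$.
- **(G2)** We have $\hat g(v\vee v')+\hat g(v\wedge v')\le\hat g(v)+\hat g(v')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
- **(G3)** If $\eta$ lies below $g$, then $\langle\eta,v\rangle\le\hat g(v)$.

### 2.3 Random words

Let $\Sigma$ be a finite alphabet. A random word in $\Sigma^q$ is *$\ell$-wise independent* if any $\ell$ or fewer of its letters are independent. We call a random word $z$ *$(\ell,N)$-independent* if there is an $\ell$-wise independent word $z^0$ with $\Pr[z=a]\le N\Pr[z^0=a]$ for all $a$.

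Put $\psi(x)=\min\{|x|,x^2\}$. The next three estimates are standard, and we include their short proofs.

**Lemma 2.1.** *Let $u_1,\dots,u_q$ be independent letters, and let $X$ be a random variable with values in $[N^{-2}/2,\,2]$. Put $\delta_i=\mathbb E[X\mid u_i]/\mathbb EX-1$. Then $\sum_i\mathbb E\psi(\delta_i)=O(L)$.*

*Proof.* Reweight the distribution of $u$ by the density $\mathbb E[X\mid u]/\mathbb EX\le4N^2$. The relative entropy is at most $\ln(4N^2)$. Since the original distribution is a product, this also bounds the sum of the relative entropies of the marginals. As $\mathbb E\delta_i=0$, that sum is
$$\sum_i\mathbb E\big[(1+\delta_i)\ln(1+\delta_i)-\delta_i\big].$$
Finally, $(1+x)\ln(1+x)-x\ge\psi(x)/3$ for $x\ge-1$. □

**Lemma 2.2.** *Let $z$ be $(10L,N)$-independent, as witnessed by $z^0$. For functions $Y_i:\Sigma\to[-1,1]$, put $m=\sum_i\mathbb EY_i(z^0_i)$ and $\sigma^2=\sum_i\mathbb EY_i(z^0_i)^2$. Then*
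$$\Big\|\sum_iY_i(z_i)-m\Big\|_{10L}=O(\sigma\sqrt L+L).$$

*Proof.* Let $\ell=10L$ and $S=\sum_iY_i(z^0_i)-m$. The moment $\mathbb ES^\ell$ is the same as for fully independent letters. In that case, $\mathbb Ee^{\pm\lambda S}\le e^{\lambda^2\sigma^2}$ for $0<\lambda\le1/2$. Hence $\mathbb ES^\ell\le2\,\ell!\,\lambda^{-\ell}e^{\lambda^2\sigma^2}$. Taking $\lambda=1/(2+\sigma/\sqrt\ell)$ proves the bound for $z^0$. Passing to $z$ costs a factor $N^{1/\ell}\le2$. □

**Lemma 2.3.** *For every constant $C$ there is a constant $C'$ with the following property. Let $Y_1,Y_2,\dots$ be finitely many random variables with values in $[-1,1]$, and assume one of the following.*

*(a) They are adapted to a filtration $(\mathcal F_i)$, and always*
$$\sum_i\big(|\mathbb E[Y_i\mid\mathcal F_{i-1}]|+\mathbb E[Y_i^2\mid\mathcal F_{i-1}]\big)\le CL.$$

*(b) Each $Y_i$ is a function of the letter $z_i$ of a $(10L,N)$-independent word, and*
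$$\sum_i\big(|\mathbb EY_i|+\mathbb EY_i^2\big)\le CL.$$

*Then $\Pr\big[|\sum_iY_i|>C'L\big]\le N^{-10}$.*

*Proof.* In case (a), the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(\pm\sum_iY_i)\le e^{CL}$. Now apply Markov's inequality.

In case (b), use the notation of Lemma 2.2. That lemma, applied to the functions $Y_i^2$, gives $\sigma^2\le CL+O(\sigma\sqrt L+L)$. So $\sigma^2=O(L)$. Applied to the functions $Y_i$, it then gives $|m|=O(L)$ and $\|\sum_iY_i\|_{10L}=O(L)$. Here the constants depend on $C$. The sum exceeds twice this norm in absolute value with probability at most $2^{-10L}$. □

## 3 Submodular formulations and the main theorem

A *submodular formulation* of a nonempty polyhedron $R$ is a description
$$R=\pi\big(\{y\in\mathcal A: y(F)\le f(F)\text{ for all }F\subseteq E\}\big).$$
Here $E$ is a nonempty finite set, $f:2^E\to\mathbb R$ is submodular with $f(\emptyset)=0$, the set $\mathcal A\subseteq\mathbb R^E$ is an affine subspace, and $\pi$ is an affine map. The *size* of the formulation is $|E|$. Nothing is charged for describing or evaluating $f$.

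**Lemma 3.1.** *A nonempty intersection of $k\geq1$ matroid polytopes on $E$, of $m$ halfspaces and of an affine subspace has a submodular formulation of size $(k+1)|E|+m$. So does each of its affine images.*

*Proof.* Take disjoint copies $E_1,\dots,E_k$ of $E$. Add one element for each halfspace and for each nonnegativity constraint. Let $f(F)=\sum_jr_j(F\cap E_j)$, where $r_j$ is the rank function of the $j$-th matroid. The variables of the added elements are then constrained only to be nonpositive. Use $\mathcal A$ to identify the copies, to impose the given equations, and to make each added variable the negative of a slack. □

Let $\mathcal I$ be an independence system. Polytopes $R_1,\dots,R_m\subseteq P(\mathcal I)$ form a *$\rho$-approximation* of $\mathcal I$ if
$$\max_j\ \max_{x\in R_j}\langle c,x\rangle\ \ge\ \omega(c)/\rho\qquad\text{for all }c\ge0 .$$
Its *size* is the least total size of submodular formulations of $R_1,\dots,R_m$. We begin with an upper bound, which is essentially the one in [4].

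**Proposition 3.2.** *The clique complex of every graph with $n$ vertices has a $2\sqrt n$-approximation of size at most $2n$. It is a linear image of the polytope of one matroid of rank one.*

*Proof.* Remove disjoint cliques with at least $\sqrt n$ vertices as long as possible, and split the rest into single vertices. Every clique is covered by at most $2\sqrt n$ of the resulting parts. Hence some part has weight at least $\omega(c)/(2\sqrt n)$. Take the uniform matroid of rank one on the parts, and map each part to its incidence vector. □

Our main result says that this cannot be improved substantially.

**Theorem 3.3.** *Let $0<\varepsilon<1/2$. For every sufficiently large $n$, there is a graph with $n$ vertices such that every $n^{1/2-\varepsilon}$-approximation of its clique complex has size greater than $2^{n^{\varepsilon/12}}$.*

It follows from the next theorem, which is proved in Section 5.

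**Theorem 3.4.** *Let $q\le N$, and let $R\subseteq[0,1]^{[q]\times\Sigma}$ have a submodular formulation of size at most $N$. For a word $a\in\Sigma^q$, put*
$$h(a)=\max_{x\in R}\sum_{i=1}^qx_{i,a_i}.$$
*Let $z$ be an $(\ell,N)$-independent word with $\ell\ge70\log_2N$. Let $u$ have independent letters, with $u_i$ distributed as $z_i$. Then*
$$\mathbb Eh(z)\le O(\log^{10}N)\,\big(\mathbb Eh(u)+1\big).$$

Some independence assumption is necessary. For example, let $|\Sigma|=q$, let $z$ be a random constant word, and let $R$ be the simplex spanned by the constant words. Then $\mathbb Eh(z)=q$, whereas $\mathbb Eh(u)=O(\log q)$.

The idea behind Theorem 3.3 is to build a graph whose cliques correspond to the words of a code. A codeword gives weights with a heavy clique, and a random word does not. By Theorem 3.4, a small formulation cannot reproduce this difference.

Write $\operatorname{agr}(a,a')$ for the number of positions in which two words agree.

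**Lemma 3.5.** *Let $|\Sigma|=q\le N$ and $70\log_2N\le\ell\le q$. Let $\mathcal C\subseteq\Sigma^q$ be such that a uniformly random word of $\mathcal C$ is $\ell$-wise independent with uniform letters. Let the ground set of an independence system $\mathcal I$ be partitioned into sets $V_{i,\alpha}$, where $i\in[q]$ and $\alpha\in\Sigma$. Let $c_a$ be the incidence vector of $\bigcup_iV_{i,a_i}$. Assume that each independent set meets each $V_{i,\alpha}$ at most once, and that*
$$\omega(c_a)=\max_{a'\in\mathcal C}\operatorname{agr}(a,a')\qquad\text{for all }a\in\Sigma^q .$$
*Then every $\rho$-approximation of $\mathcal I$ of size at most $N$ satisfies*
$$\rho=\Omega\!\left(\frac q{\log^{10}N\cdot\ln|\mathcal C|}\right).$$

*Proof.* Let $R_1,\dots,R_m$ be the approximation, so that $m\le N$. Put $h_j(a)=\max_{x\in R_j}\langle c_a,x\rangle$. Let $z^0$ be uniform on $\mathcal C$. Since $\omega(c_{z^0})=q$, there is a $j$ such that $h_j(z^0)\ge q/\rho$ with probability at least $1/N$. Let $z$ be $z^0$ conditioned on this event.

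Apply Theorem 3.4 to the image of $R_j$ under $x\mapsto(x(V_{i,\alpha}))_{i,\alpha}$. As $h_j(u)\le\omega(c_u)$, we obtain
$$q/\rho\le O(L^{10})\big(\mathbb E\omega(c_u)+1\big).$$

Let $a_i^*$ be a most likely value of $z_i$, and put $s=\sum_i\Pr[z_i=a_i^*]$. Apply Lemma 2.2 to the indicators of the letters $a_i^*$. The mean and the value of $\sigma^2$ in that lemma both equal $1$, so $s=O(L)$. For every fixed word $a'$, independence gives $\mathbb E\exp(\operatorname{agr}(u,a'))\le e^{2s}$. Summing over $\mathcal C$ and using Jensen's inequality, we get $\mathbb E\omega(c_u)\le\ln|\mathcal C|+2s$. This is $O(\ln|\mathcal C|)$, because $|\mathcal C|\ge q^\ell$. □

To obtain a clique complex, we need a code that can be checked by pairwise constraints. We use the conflict graph [9] of a system of linear constraints on an expanding hypergraph. Such systems are familiar from integrality gap constructions, see for example [26].

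**Lemma 3.6.** *Let $q,\ell,r,t,\nu$ be positive integers with $t>2r$ and $\nu\ge2t\ell(2^{t+2}q)^{1/r}$. There are $t$-element sets $S_1,\dots,S_q\subseteq[\nu]$ with the following property. For every nonempty $I\subseteq[q]$ with $|I|\le\ell$, some $S_i$ with $i\in I$ has at least $t-2r$ elements that lie in no other $S_j$ with $j\in I$.*

*Proof.* Choose the sets independently, each by $t$ draws without replacement. Fix $I$ with $|I|=s\le\ell$, and consider its $ts$ draws in order. Given the past, each draw repeats an earlier one with probability at most $2t\ell/\nu$. So more than $rs$ repetitions occur with probability at most $2^{ts}(2t\ell/\nu)^{rs}\le(4q)^{-s}$. The sum of these bounds over all $I$ is less than $1$.

Hence we can choose the sets so that any $s\le\ell$ of them cover at least $(t-r)s$ elements. Their sizes add up to $ts$, so at least $(t-2r)s$ elements are covered exactly once. The claim follows by averaging. □

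*Proof of Theorem 3.3.* In this proof, constants may depend on $\varepsilon$. Put $\delta=\varepsilon/12$, fix an integer $r\ge3$ with $1/(r-1)<\delta$, and let $t=r^2$. By Bertrand's postulate, there is a prime $p$ with $\Omega(n)\le p^{2t-2r}\le n$. Put
$$\Sigma=\mathbb F_p^{\,t-2r},\qquad q=|\Sigma|,\qquad N=\lceil2^{n^\delta}\rceil,\qquad\ell=\lceil70\log_2N\rceil .$$
For large $n$, we have $p\ge t$ and $\ell\le q\le N$. Take $S_1,\dots,S_q$ from Lemma 3.6, with $\nu=O(\ell p^r)$. Let $H$ be a $(t-2r)\times t$ Vandermonde matrix over $\mathbb F_p$ with distinct nodes. Any $t-2r$ of its columns are linearly independent.

The vertices of $G$ are the pairs $(i,\xi)$ with $i\in[q]$ and $\xi\in\mathbb F_p^{S_i}$. Two vertices $(i,\xi)$ and $(j,\xi')$ are adjacent if $i\ne j$ and $\xi,\xi'$ agree on $S_i\cap S_j$. There are $p^{2t-2r}$ vertices. We add isolated vertices to reach $n$. They can be ignored, since an approximation projects to one for every induced subgraph.

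Put $V_{i,\alpha}=\{(i,\xi):H\xi=\alpha\}$ and
$$\mathcal C=\{(Hx_{S_1},\dots,Hx_{S_q}):x\in\mathbb F_p^\nu\}.$$
The cliques of $G$ are exactly the subsets of the sets $\{(i,x_{S_i}):i\in[q]\}$. This gives the assumptions on $\mathcal I$ in Lemma 3.5.

Now let $x$ be uniform and let $0<|I|\le\ell$. For the index $i$ supplied by Lemma 3.6, the letter $Hx_{S_i}$ is uniform even after all variables in the other sets $S_j$, $j\in I$, are fixed. By induction on $|I|$, a uniform codeword is $\ell$-wise independent with uniform letters.

We have $p^r=\Theta(n^{1/(2r-2)})$, $q=\Theta(\sqrt n/p^r)$ and $\ln|\mathcal C|=O(n^\delta p^r\ln n)$. By Lemma 3.5, every $\rho$-approximation of size at most $N$ has
$$\rho=\Omega\big(n^{1/2-11\delta-1/(r-1)}/\ln n\big).$$
This exceeds $n^{1/2-\varepsilon}$ for large $n$. □

We turn to the consequences. In the next three corollaries, $G$ is the graph of Theorem 3.3. The first concerns two matroids, the case in which exact optimization is possible.

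**Corollary 3.7.** *For $j=1,\dots,m$, take two matroids on a set $E_j$ that have a common base, and an affine map that sends their common bases into $P(G)$. Suppose that $3\sum_j|E_j|\le2^{n^{\varepsilon/12}}$. Then there are weights $c\ge0$ for which every one of these images has weight less than $\omega(c)/n^{1/2-\varepsilon}$. The same holds for common independent sets in place of common bases.*

*Proof.* By Edmonds' theorem and Lemma 3.1, the convex hull of the images for the $j$-th pair has a formulation of size $3|E_j|$. Apply Theorem 3.3. □

The second concerns the greedy algorithm. In its setting, the theorem of [15, 18] guarantees the ratio $k\rho$. The representations studied in [17] are the case where $E=V(G)$, the map $\pi$ is the identity and $\rho=1$.

**Corollary 3.8.** *Let $\mathcal J$ be the intersection of $k$ matroids on $E$, where $(k+1)|E|\le2^{n^{\varepsilon/12}}$. If an affine image $\pi(P(\mathcal J))$ is a $\rho$-approximation of the clique complex of $G$, then $k\rho>n^{1/2-\varepsilon}$.*

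*Proof.* Let $Q$ be the intersection of the $k$ matroid polytopes. It is known that $Q/k\subseteq P(\mathcal J)$ [13], and we recall why. Let $J$ be the greedy solution for nonnegative weights, and let $A$ be an upper level set of these weights. The $k$ spans of $J\cap A$ cover $A$, so $y(A)\le k|J\cap A|$ for all $y\in Q$. Integration over the levels gives the inclusion.

It follows that $\pi(Q/k)\subseteq P(G)$. Also, $\pi(0)\ge0$, so $\pi(y/k)\ge\pi(y)/k$. Hence $\pi(Q/k)$ is a $k\rho$-approximation of size at most $(k+1)|E|$. □

The third concerns relaxations, such as the linear relaxation of an intersection of many matroids.

**Corollary 3.9.** *Suppose that $\omega(c)\le\max_{x\in R}\langle c,x\rangle\le n^{1/2-\varepsilon}\omega(c)$ for all weights $c\ge0$ on $G$. Then every submodular formulation of $R$ has size greater than $2^{n^{\varepsilon/12}}-2n$.*

*Proof.* Put $\rho=n^{1/2-\varepsilon}$ and $R'=\{x\ge0:\rho x\le x'\text{ for some }x'\in R\}$. A formulation of $R'$ needs only $2n$ further elements, whose variables are $-x$ and $\rho x-x'$. The upper bound gives $R'\subseteq P(G)$. By the lower bound and the separation theorem, the incidence vector of each clique is dominated by a point of $R$. So $R'$ is a $\rho$-approximation. □

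For general independence systems, there is an explicit example with a sharper bound.

**Corollary 3.10.** *Let $q$ be a prime power and $n=q^2$. Let $\mathcal I$ consist of the subsets of $\mathbb F_q^2$ that lie on the graph of a polynomial of degree less than $\ell$. If $70\log_2N\le\ell\le q\le N$, then every $\rho$-approximation of $\mathcal I$ of size at most $N$ has $\rho=\Omega\big(\sqrt n/(\ell\log n\,\log^{10}N)\big)$.*

*Proof.* Apply Lemma 3.5 to the Reed–Solomon code, which has $q^\ell$ words. □

## 4 Inequalities for submodular functions

In this section, $g$ is a cost function on $B$. Suppose that a random set $F$ has small expected cost. By convexity, the vector $\mathbb E1_F$ has small cost as well. We show that this remains true after any perturbation that varies little on pairs which $F$ rarely separates.

The first lemma adapts an argument of Razborov [22]. He assumes that the complements of the given sets are also cheap. Here they may be expensive, and the term $2\sum_j1_{F_j}$ takes the place of that assumption.

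**Lemma 4.1.** *Let $F_1,\dots,F_m\subseteq B$, and let $v:B\to[0,1]$ be constant on their atoms. Then*
$$\hat g\Big(2\sum_j1_{F_j}+v\Big)\le8\sum_jg(F_j).$$

*Proof.* Let $X_j$ be a uniformly random union of atoms of $F_1,\dots,F_j$, and put $U_j=2\sum_{i\le j}1_{F_i}+1_{X_j}$. The vector $U_0$ is constant, so $\hat g(U_0)=0$.

Let $U,U'$ be independent copies of $U_{j-1}$, and put
$$A=U+3\cdot1_{F_j}-1,\qquad A'=U'+1_{F_j}.$$
Since $|U-U'|\le1$, we have $A\ge A'$ on $F_j$ and $A\le A'$ outside $F_j$. Thus $A\vee A'$ equals $U+2$ on $F_j$ and $U'$ elsewhere. It is therefore distributed as $U_j$. So is $(A\wedge A')+1$, in which $U$ and $U'$ exchange roles. By (G1) and (G2),
$$2\,\mathbb E\hat g(U_j)\le\mathbb E\hat g(A)+\mathbb E\hat g(A')\le2\,\mathbb E\hat g(U_{j-1})+4g(F_j).$$

The function $K(X)=\hat g(2\sum_j1_{F_j}+1_X)$ is nonnegative and submodular. We have shown that $\mathbb EK(X)\le2\sum_jg(F_j)$ for $X=X_m$. To pass to a fixed union of atoms $Y$, we use the uncrossing argument of [10]:
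$$K(Y)\le K(X\cup Y)+K((B\setminus X)\cup Y),\qquad K(X\cup Y)\le K(X)+K(X\triangle Y).$$
The sets $B\setminus X$ and $X\triangle Y$ are distributed as $X$. Hence $K(Y)\le4\,\mathbb EK(X)$. Finally, $v$ is a convex combination of such vectors $1_Y$. □

For a random set $F\subseteq B$, define a metric by
$$d_F(b,b')=N^{-2}+\Pr[F\text{ contains exactly one of }b,b']\qquad(b\ne b').$$

**Lemma 4.2.** *Put $\theta=1/(10L(4L+2))$. If $v$ is $\theta$-Lipschitz with respect to $d_F$, then*
$$\hat g(\mathbb E1_F+v)\le4\,\mathbb Eg(F)+1.$$

*Proof.* Let $F_1,F_2,\dots$ be independent copies of $F$, and let $J=2L$. For $0\le j\le J$, let $\Pi_j$ be the partition into atoms of $F_1,\dots,F_{2^j}$. Let $\Pi_{-1}=\{B\}$.

Suppose that $F$ separates a pair with probability greater than $4L2^{-j}$. Then this pair lies in one part of $\Pi_j$ with probability at most $e^{-4L}\le N^{-5}$. Hence there is an event $\mathcal E$, of probability at least $1-N^{-2}$, on which all parts of each $\Pi_j$ have diameter at most $5L2^{-j}$.

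Let $v_j$ be equal, on each part of $\Pi_j$, to the minimum of $v$ on that part. For $j\ge0$, put
$$v'_j=1_{\mathcal E}\cdot(v_j-v_{j-1}),\qquad \alpha_j=10\theta L2^{-j}=\frac{2^{-j}}{2(J+1)}.$$
The vector $v'_j$ is constant on the parts of $\Pi_j$ and has values in $[0,\alpha_j]$. Apply Lemma 4.1 to $v'_j/\alpha_j$, multiply by $\alpha_j$, and use Jensen's inequality. This gives
$$\hat g\Big(\frac{\mathbb E1_F}{J+1}+\mathbb Ev'_j\Big)\le\frac4{J+1}\,\mathbb Eg(F).$$
Sum these inequalities over $j$. The vector $v_{-1}$ is constant, and the remainder $v-v_{-1}-\sum_j\mathbb Ev'_j$ has values between $0$ and $(5L+2)\theta N^{-2}\le1/N$. By (G1), its cost is at most $1$. □

The next lemma combines perturbations whose supports overlap little.

**Lemma 4.3.** *Let $w,a_1,\dots,a_s\in\mathbb R^B$, and let $D$ be a positive integer. Suppose that for each $b$, at most $D$ of the numbers $a_i(b)$ are nonzero. Then every $\eta$ below $g$ satisfies*
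$$\Big\langle\eta,\,2Dw+\sum_ia_i\Big\rangle\le2D\,\hat g(w)+\sum_i\big(\hat g(w+a_i)-\hat g(w)\big).$$

*Proof.* Append zero vectors so that $s\ge2D$. Replacing two of the $a_i$ by their maximum and minimum preserves the hypothesis and the left side. By (G2), it does not increase the right side. So we may assume that $a_1\ge\dots\ge a_s$.

Then $a_i=0$ for $D<i\le s-D$. The right side is the sum of $\hat g(w+a_i)$ over the other $2D$ indices, and (G3) finishes the proof. □

Finally, we need to reconstruct a vector from its differences in a sparse and stable way. For an ordered pair $e=(b,b')$ of distinct elements, write $\nabla_ea=a(b)-a(b')$. The construction uses standard ball growing [2, 20], and it links consecutive scales as in oblivious routing [24].

**Lemma 4.4.** *Let $d$ be a metric on $B$ whose nonzero values lie in $[N^{-2},2]$. There are vectors $\phi_e\in\mathbb R_{\ge0}^B$, one for each ordered pair $e$, with the following properties.*

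1. *For every $a\in\mathbb R^B$, the vector $a-\sum_e(\nabla_ea)\phi_e$ is constant.*
2. *For each $b$, only $O(L^3)$ of the numbers $\phi_e(b)$ are nonzero, and their sum is $O(L)$.*
3. *For each pair $e'$, we have $\sum_ed(e)\,|\nabla_{e'}\phi_e|\le\Lambda\,d(e')$, where $\Lambda=O(L^3)$ depends only on $L$.*

*Proof.* Fix $r>0$. We partition $B$ into clusters in rounds. A round starts with a pool consisting of all points not yet in a cluster. Choose a center $s$ in the pool. Take the least integer $i\ge0$ such that the ball of radius $(2i+2)r$ about $s$ contains at most twice as many pool points as the ball of radius $2ir$. Then $i\le L$. Make the pool points of the smaller ball a cluster, and delete the larger ball from the pool. Repeat until the pool is empty.

Each round clusters at least half of the remaining points, so there are at most $L+1$ rounds. Clusters of one round are more than $2r$ apart.

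For $b\in B$, give the center of each cluster $C$ the weight $\max\{0,1-d(b,C)/r\}$. At most one weight per round is positive, and the total is at least $1$. After normalization, we get a probability distribution $p(b,\cdot)$. It is supported on at most $L+1$ points, all within distance $(2L+1)r$ of $b$. Moreover,
$$\|p(b,\cdot)-p(b',\cdot)\|_1\le4(L+1)\,d(b,b')/r.$$

Let $p_j$ be this distribution for $r=2^{-j}$, where $1\le j\le J=2L+2$. Then $p_J(b,\cdot)$ is concentrated at $b$. Let $p_0(b,\cdot)$ be concentrated at one fixed point, and define
$$\phi_{(s,s')}(b)=\sum_{j=1}^Jp_j(b,s)\,p_{j-1}(b,s').$$
Property 1 follows by telescoping, and Property 2 is immediate. At level $j$, only pairs of length $O(L2^{-j})$ occur. The product distributions for $b$ and $b'$ at that level differ by $O(L2^j)\,d(b,b')$ in the $\ell_1$ norm. Summing over $j$ gives Property 3. □

## 5 The correlation gap

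In this section we prove Theorem 3.4. Let $\mu_i$ be the distribution of $z_i$, and take $z$ independent of all other random choices. For each value of $z$, choose a point $x^z\in R$ attaining $h(z)$. Put $\bar x=\mathbb Ex^z$.

### 5.1 A normal form

We first turn the formulation into a random set of small expected cost. Some care is needed because the coefficients of the formulation are unrestricted.

**Lemma 5.1.** *With $N^6$ in place of $N$, there are a cost function $g$, vectors $\eta_z$ below $g$ with $\mathbb E\eta_z=0$, and a random set $F$ distributed jointly with $u$, such that*
$$\mathbb E[g(F)\mid u]\le h(u),\qquad\mathbb E[\eta_z(F)\mid u,z]=\sum_i(x^z-\bar x)_{i,u_i}.\tag{1}$$

*Proof.* Choose a feasible point $y_z$ with $\pi(y_z)=x^z$. For $X\subseteq E$, put
$$s_z(X)=f(X)-y_z(X),\qquad\bar s(X)=\mathbb Es_z(X),\qquad\tau(X)=\max_zs_z(X).$$
By linear programming duality and Carathéodory's theorem, for each $u$ there are numbers $\lambda_{u,X}\ge0$, at most $N+1$ of them nonzero, such that
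$$h(u)-\sum_ix^z_{i,u_i}=\sum_X\lambda_{u,X}\,s_z(X)\qquad\text{for all }z.\tag{2}$$
In particular, $\lambda_{u,X}\tau(X)\le q$. We may discard the terms with $\tau(X)=0$.

Add one new element to $E$ to form $E^+$. Extend $\xi_z=y_z-\mathbb Ey_z$ to $E^+$ so that $\xi_z(E^+)=0$, and set $\bar s(E^+)=\tau(E^+)=0$. On the lattice $\mathcal L=2^E\cup\{E^+\}$, the function $\bar s$ is nonnegative and submodular. We also have $\xi_z(X)\le\bar s(X)$ and $|\xi_z(X)|\le\tau(X)$. Since each $s_z$ is nonnegative and submodular, $\tau$ is subadditive under both unions and intersections.

For $t>0$, partition $E^+$ into the atoms of the sets $X$ with $0<\tau(X)\le t$. As $t$ grows, this partition changes at values $t_1<\dots<t_m$, where $m\le N$. Let $B_j$ be the set of parts at $t_j$. If $\tau(X)>0$, let $j(X)$ be the largest $j$ with $t_j\le\tau(X)$. Then $X$ is a union of parts in $B_{j(X)}$. If $m=0$, the lemma holds with $g=0$ and $\eta_z=0$, so assume $m\ge1$.

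A part $C\in B_j$ is separated from the other elements by at most $N$ sets with $\tau\le t_j$. Let $I$ be the intersection of those that contain $C$, and let $J$ be the union of the others. Then $C=I\setminus J$, and
$$|\xi_z(C)|\le|\xi_z(I)|+|\xi_z(I\cap J)|\le2Nt_j.\tag{3}$$

Put $W=q(N+1)$. For $Y\subseteq B_j$, define
$$g_j(Y)=\frac W{t_j}\min_X\big(\bar s(X)+2Nt_j\,|X\triangle Y|\big).$$
Here $X$ ranges over the members of $\mathcal L$ that are unions of parts, viewed as subsets of $B_j$. The expression being minimized is submodular in the pair $(X,Y)$, so $g_j$ is submodular. It vanishes at $\emptyset$ and at $B_j$.

Let $B$ be the disjoint union of the $B_j$, and let $g(Y)=\sum_jg_j(Y\cap B_j)$. Then $|B|\le N(N+1)$ and $0\le g\le2NW|B|\le N^6$. Put $\eta_z(C)=W\xi_z(C)/t_j$ for $C\in B_j$. By (3), this vector lies below $g$.

Given $u$, let $F$ be the set $X$, viewed in $B_{j(X)}$, with probability $\lambda_{u,X}t_{j(X)}/W$. These probabilities add up to at most $1$. With the remaining probability, let $F=\emptyset$. Averaging (2) over $z$ gives
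$$\mathbb E[g(F)\mid u]\le\sum_X\lambda_{u,X}\bar s(X)\le h(u).$$
Subtracting (2) from its average gives the second part of (1). □

From now on we write $N$ for $N^6$ and change $L$ accordingly. Then $z$ is $(10L,N)$-independent. Put
$$A=4\,\mathbb Eg(F)+2\le4\,\mathbb Eh(u)+2 .$$

### 5.2 Revealing the letters

We reveal weak information about the letters of $u$, one at a time, and follow the conditional mean of $1_F$. Each increment is split into a small part and a large part, as is done in chaining arguments [25]. Lemma 4.2 will handle the small parts, and Lemma 4.3 the large parts.

Let $\kappa=\kappa_0L^{-6}$, where $\kappa_0>0$ is a small absolute constant. Independently for each $i$, let $\tilde u_i$ equal $u_i$ with probability $\kappa$, and otherwise let it be a fresh sample from $\mu_i$. Let $i_1,\dots,i_q$ be an independent, uniformly random ordering of $[q]$.

Let $\mathcal F_t$ be generated by the pairs $(i_s,\tilde u_{i_s})$ with $s\le t$. Put $w_t=\mathbb E[1_F\mid\mathcal F_t]$. Let $d_t$ be the metric $d_F$ for the conditional distribution of $F$ given $\mathcal F_t$. We stop at time $T=\lceil q/2\rceil$.

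Fix $t<T$ and the history $\mathcal F_t$. Until further notice, $i$ ranges over the $q-t\ge q/2$ unrevealed positions, and $\mathbb E_\alpha$ denotes the average over $\alpha$ with distribution $\mu_i$. The unrevealed letters are still independent and have their original distributions. For $\alpha$ in the support of $\mu_i$, define
$$a_{i,\alpha}=\mathbb E[1_F\mid\mathcal F_t,\ u_i=\alpha]-w_t,\qquad\beta^e_{i,\alpha}=\frac{\nabla_ea_{i,\alpha}}{d_t(e)}.$$
In the next revealed pair $(i,\alpha)$, the position $i$ is uniform and $\alpha$ has distribution $\mu_i$. For that pair, $w_{t+1}=w_t+\kappa a_{i,\alpha}$.

For $e=(b,b')$, put
$$X^+=\tfrac12N^{-2}+1[b\in F,\ b'\notin F],\qquad X^-=\tfrac12N^{-2}+1[b\notin F,\ b'\in F].$$
Their difference is $\nabla_e1_F$, and their conditional means add up to $d_t(e)$. So $|\beta^e_{i,\alpha}|$ is at most the larger absolute value of the two relative changes considered in Lemma 2.1. That lemma gives
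$$\mathbb E_\alpha\beta^e_{i,\alpha}=0,\qquad\sum_i\mathbb E_\alpha\psi(\beta^e_{i,\alpha})=O(L).\tag{4}$$

Take the vectors $\phi_e$ of Lemma 4.4 for the metric $d_t$, and define
$$a^{\rm sm}_{i,\alpha}=\sum_{e:\,|\beta^e_{i,\alpha}|\le1}(\nabla_ea_{i,\alpha})\,\phi_e,\qquad a^{\rm lg}_{i,\alpha}=\sum_{e:\,|\beta^e_{i,\alpha}|>1}(\nabla_ea_{i,\alpha})\,\phi_e .$$
Their sum is $a_{i,\alpha}$ up to a constant vector, and their entries are $O(L)$. Put
$$Y^e_{i,\alpha}=\frac{\nabla_ea^{\rm sm}_{i,\alpha}}{\Lambda\,d_t(e)}.$$
We claim that
$$|Y^e_{i,\alpha}|\le1,\qquad\sum_i\Big(|\mathbb E_\alpha Y^e_{i,\alpha}|+\mathbb E_\alpha(Y^e_{i,\alpha})^2\Big)=O(L).\tag{5}$$
Indeed, by (4), these bounds hold for each truncated family $\beta^{e'}1[|\beta^{e'}|\le1]$. The family $Y^e$ is a linear combination of them, with coefficients that do not depend on $(i,\alpha)$. By Property 3 of Lemma 4.4, the absolute values of the coefficients add up to at most $1$. So (5) follows by convexity.

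Now define a process that keeps only the large parts:
$$m_0=w_0,\qquad m_{t+1}=m_t+\kappa a^{\rm lg}_{i,\alpha},$$
where $(i,\alpha)$ is the pair revealed at time $t+1$.

**Lemma 5.2.** *For all $t\le T$, we have $\mathbb E\hat g(m_t)\le A$.*

*Proof.* We first show that distances rarely shrink. Fix $e$. We have $d_{s+1}(e)=d_s(e)(1+\kappa\delta_s)$. Here $\delta_s\ge-1$ is the relative change from Lemma 2.1 for the variable $X^++X^-$, evaluated at the next revealed pair. Hence $\mathbb E[\delta_s\mid\mathcal F_s]=0$ and $\mathbb E[\psi(\delta_s)\mid\mathcal F_s]=O(L/q)$.

Put $\bar\delta_s=\min\{\delta_s,1\}$ and $Z_s=(\bar\delta_s-\bar\delta_s^2)/2$. Then $|Z_s|\le1$ and $\ln(1+\kappa\delta_s)\ge2\kappa Z_s$. The conditional mean and second moment of $Z_s$ are both $O(L/q)$ in absolute value. Apply Lemma 2.3(a) to every pair $e$ and every time interval ending at $t$. With probability at least $1-N^{-7}$, we get
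$$d_t(e)\ge \exp(-O(\kappa L))\,d_s(e)\ge d_s(e)/2\qquad\text{for all }e\text{ and all }s\le t.\tag{6}$$

Let $Y^e_s$ be the value of $Y^e_{i,\alpha}$ at the pair revealed at time $s+1$. Then
$$\nabla_e(w_t-m_t)=\kappa\Lambda\sum_{s<t}Y^e_s\,d_s(e).$$
For each $e$ and each $r\in\{2,1,\frac12,\dots,2^{-2L}\}$, consider the variables $Y^e_s\,(d_s(e)/r)\,1[d_s(e)\le r]$. By (5) and Lemma 2.3(a), all their sums over $s<t$ are $O(L)$ in absolute value, with probability at least $1-N^{-7}$.

Suppose that both events occur. For a given $e$, choose the least such $r$ with $r\ge\max_{s\le t}d_s(e)$. By (6), we have $r\le4d_t(e)$. Therefore
$$|\nabla_e(w_t-m_t)|\le O(\kappa\Lambda L)\,d_t(e)\le\theta\,d_t(e),$$
provided that $\kappa_0$ is small enough. Lemma 4.2, applied conditionally on $\mathcal F_t$, gives
$$\hat g(m_t)\le4\,\mathbb E[g(F)\mid\mathcal F_t]+1.$$
We always have $\hat g(m_t)=O(NqL)$. So the exceptional events add less than $1$ to the expectation. □

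*Proof of Theorem 3.4.* The expected increments of $\hat g(m_t)$ add up to at most $A$, by Lemma 5.2. So there is a fixed time $t<T$ at which the expected increment is at most $A/T$. At this time, each $z_i$ has distribution $\mu_i$ and is independent of the history. Hence
$$\mathbb E\sum_i\Big(\hat g(m_t+\kappa a^{\rm lg}_{i,z_i})-\hat g(m_t)\Big)\le\frac{(q-t)A}T\le2A.\tag{7}$$

Put $v^{\rm sm}=\sum_ia^{\rm sm}_{i,z_i}$ and $v^{\rm lg}=\sum_ia^{\rm lg}_{i,z_i}$. Condition on $\mathcal F_t$. By (4), (5) and Lemma 2.3(b), with probability at least $1-2N^{-8}$ over $z$, every pair $e$ satisfies
$$\Big|\sum_iY^e_{i,z_i}\Big|=O(L),\qquad\big|\{i:|\beta^e_{i,z_i}|>1\}\big|=O(L).$$
For such $z$, two statements hold with a fixed integer $D=O(L^4)$. First, $v^{\rm sm}$ is $D$-Lipschitz with respect to $d_t$. Second, by Property 2 of Lemma 4.4, at most $D$ of the vectors $a^{\rm lg}_{i,z_i}$ are nonzero at any one element. Lemmas 4.2 and 4.3, together with (G3), give
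$$\langle\eta_z,\ w_t+(\theta/D)v^{\rm sm}\rangle\le4\,\mathbb E[g(F)\mid\mathcal F_t]+1$$
and
$$\langle\eta_z,\ 2Dm_t+\kappa v^{\rm lg}\rangle\le2D\,\hat g(m_t)+\sum_i\Big(\hat g(m_t+\kappa a^{\rm lg}_{i,z_i})-\hat g(m_t)\Big).$$

For every $z$, both sides of these inequalities have absolute value at most $N^4$. Thus the inequalities hold in expectation, with an additive error of at most $1$. The terms $\langle\eta_z,w_t\rangle$ and $\langle\eta_z,m_t\rangle$ have mean zero, because $\mathbb E\eta_z=0$ and $z$ is independent of $\mathcal F_t$. Using (7) and Lemma 5.2, we obtain
$$\mathbb E\langle\eta_z,\ v^{\rm sm}+v^{\rm lg}\rangle\le\frac{DA}\theta+\frac{2DA+2A+1}\kappa=O(L^{10})\,A.\tag{8}$$

It remains to evaluate the left side. Given $u$, the set $F$ is independent of $\mathcal F_t$. So (1) implies
$$\langle\eta_z,a_{i,\alpha}\rangle=(x^z-\bar x)_{i,\alpha}-\sum_{\alpha'}\mu_i(\alpha')\,(x^z-\bar x)_{i,\alpha'} .$$
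The last sum has mean zero over $z$. Each position is unrevealed with probability $1-t/q\ge1/2$, and $\eta_z$ is orthogonal to constant vectors. Hence the left side of (8) equals
$$\Big(1-\frac tq\Big)\sum_{i=1}^q\mathbb E(x^z-\bar x)_{i,z_i}=\Big(1-\frac tq\Big)\Big(\mathbb Eh(z)-\mathbb E\sum_{i=1}^q\bar x_{i,u_i}\Big).$$
Since $\bar x\in R$, we have $\sum_{i=1}^q\bar x_{i,u_i}\le h(u)$. We conclude that $\mathbb Eh(z)\le\mathbb Eh(u)+O(L^{10})A$, as required. □

## 6 Concluding remarks

On the original ground set, an exact representation of a clique complex can require $n-1$ matroids [17]. With auxiliary elements and approximation, the worst-case guarantee improves to $2\sqrt n$. We proved that the exponent cannot be improved further with $2^{n^{o(1)}}$ elements, whatever matroids or submodular functions are used (Theorem 3.3).

The result concerns instances that are fixed before the weights are known, and whose objective depends linearly on the weights. It does not cover algorithms that build matroids from the weights. Nor does it cover exact optimization over the common bases of three matroids, which is itself NP-hard.

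Three questions remain open. First, we do not know the right power of $\log N$ in Theorem 3.4. Second, that loss prevents us from proving constant-factor bounds, and it would be interesting to know the best ratio for clique complexes that are intersections of a fixed number of matroids. Third, our graphs come from a random hypergraph, and we do not have an explicit family with the exponent $1/2$.

## References

[1] S. Agrawal, Y. Ding, A. Saberi and Y. Ye: Price of correlations in stochastic optimization. Operations Research **60** (2012) 150–162.

[2] B. Awerbuch and D. Peleg: Sparse partitions. Proceedings of the 31st FOCS (1990) 503–513.

[3] M.-F. Balcan and N.J.A. Harvey: Submodular functions: learnability, structure, and optimization. SIAM Journal on Computing **47** (2018) 703–754.

[4] A. Bazzi, S. Fiorini, S. Pokutta and O. Svensson: No small linear program approximates vertex cover within a factor $2-\varepsilon$. Mathematics of Operations Research **44** (2019) 147–172.

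[5] M. Braverman and A. Moitra: An information complexity approach to extended formulations. Proceedings of the 45th STOC (2013) 161–170.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák: Maximizing a submodular set function subject to a matroid constraint. Lecture Notes in Computer Science **4513** (2007) 182–196.

[7] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer: Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM **63** (2016), Article 34.

[8] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[9] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy: Interactive proofs and the hardness of approximating cliques. Journal of the ACM **43** (1996) 268–292.

[10] U. Feige, V.S. Mirrokni and J. Vondrák: Maximizing non-monotone submodular functions. SIAM Journal on Computing **40** (2011) 1133–1153.

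[11] S.P. Fekete, R.T. Firla and B. Spille: Characterizing matchings as the intersection of matroids. Mathematical Methods of Operations Research **58** (2003) 319–329.

[12] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf: Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM **62** (2015), Article 17.

[13] M.L. Fisher, G.L. Nemhauser and L.A. Wolsey: An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study **8** (1978) 73–87.

[14] J. Håstad: Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Mathematica **182** (1999) 105–142.

[15] T.A. Jenkyns: The efficacy of the "greedy" algorithm. Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory, and Computing (1976) 341–350.

[16] V. Kaibel, J. Lee, M. Walter and S. Weltge: Extended formulations for independence polytopes of regular matroids. arXiv:1504.03872, Section 5.

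[17] K. Kashiwabara, Y. Okamoto and T. Uno: Matroid representation of clique complexes. Discrete Applied Mathematics **155** (2007) 1910–1929.

[18] B. Korte and D. Hausmann: An analysis of the greedy heuristic for independence systems. Annals of Discrete Mathematics **2** (1978) 65–74.

[19] P.K. Kothari, R. Meka and P. Raghavendra: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proceedings of the 49th STOC (2017) 590–603.

[20] N. Linial and M. Saks: Low diameter graph decompositions. Combinatorica **13** (1993) 441–454.

[21] L. Lovász: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.

[22] A.A. Razborov: On submodular complexity measures. In: Boolean Function Complexity, Cambridge University Press, Cambridge, 1992, pp. 76–83.

[23] T. Rothvoß: Some 0/1 polytopes need exponential size extended formulations. Mathematical Programming **142** (2013) 255–268.

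[24] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic and J. Li: Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. Proceedings of the 54th STOC (2022).

[25] M. Talagrand: Upper and Lower Bounds for Stochastic Processes. Springer, Berlin, 2014.

[26] M. Tulsiani: CSP gaps and reductions in the Lasserre hierarchy. Proceedings of the 41st STOC (2009) 303–312.

[27] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
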